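# Inconsistency of an unrestricted crossvalidation method for estimating conditional densities

Claude

*Autonomous unpublished manuscript*

## Summary

Fan & Yim (2004) proposed two crossvalidation criteria for the double-kernel local linear estimator of a conditional density. We study the second, whose quadratic term uses the full sample. We assume independent data, Gaussian kernels, a positive continuous design density on a compact interval, and a bounded conditional density that is Lipschitz in the covariate. The conditional bias of the criterion is of order at most $1/n$, up to logarithms, uniformly over all bandwidths. Nevertheless, its global minimiser gives an inconsistent estimator in every such model. The probability of failure converges to a number strictly between zero and one, determined by a Cauchy random field, which exceeds 0·31 for homoscedastic normal errors. A lower limit $\lambda_n\to0$ on the covariate bandwidth restores consistency in average squared error if and only if $n\lambda_n(\log n)^{1/2}\to\infty$. Local linear fitting is the critical case: without a lower limit, the probability of failure tends to zero for local constant fits and to one for every degree above one.

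*Some key words:* Bandwidth selection; Cauchy distribution; Conditional density function; Crossvalidation; Inconsistency; Local polynomial regression; Poisson process.

## 1. Introduction

The double-kernel estimator of a conditional density (Fan et al., 1996) needs one bandwidth for the covariate and one for the response. Seeking a consistent automatic choice, Fan & Yim (2004) introduced two least-squares criteria. The first, CV, omits an observation from both its quadratic term and its cross term. The second, CV\*, omits an observation only from the cross term, because the quadratic term of the loss can be computed exactly. Their theoretical support is a calculation of conditional bias. We ask whether such a calculation can be strengthened to a statement about the selected bandwidths.

There is reason to expect so. For a bounded unconditional density and suitable kernels, Stone (1984) showed that the analogue of CV\* is asymptotically optimal even when minimised over all bandwidths. The classical failures of crossvalidation involve long tails (Schuster & Gregory, 1981) or unbounded peaks (Devroye, 1989). For conditional densities, Hall et al. (2004) developed crossvalidation theory for local constant fits, while Efromovich (2007) and Bertin et al. (2016) obtained oracle inequalities for other procedures. Local linear weights are known to be unstable where the design is sparse (Seifert & Gasser, 1996; Hall & Turlach, 1997), but one would expect crossvalidation to avoid unstable fits.

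We show that CV\* can be attracted to them, however large the sample. Under the conditions of § 2, we find the limiting probability that this happens and the exact restriction on the search that prevents it. We also settle the unrestricted problem for every polynomial degree. To our knowledge, neither the inconsistency nor its limit law has been noted before. We borrow Jacobi's (1841) representation of least squares, the Poisson limit for short distances of Silverman & Brown (1978), and the series representation of stable laws of LePage et al. (1981). Proofs are in the Appendix.

## 2. Estimation of conditional density

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ of real variables, with design density $f$ and conditional density $g(y|x)$. Estimation is required for $x\in[a,b]$, where $a<b$. The following are assumed throughout.

*Condition 1.* The density $f$ is continuous and positive on a compact interval $\mathcal X$ and vanishes elsewhere. The interior of $\mathcal X$ contains $[a,b]$.

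*Condition 2.* For some $B$ and all $x,x'\in\mathcal X$, we have $g(\cdot|x)\le B$ and $\int|g(y|x)-g(y|x')|\,dy\le B|x-x'|$.

Both kernels are Gaussian, as in the simulations of Fan & Yim. Let $K$ be the standard normal density and $K_t(y)=K(y/t)/t$. Given $x$ and $h=(h_1,h_2)\in(0,\infty)^2$, put $d_j=X_j-x$ and $W_j=\exp\{-d_j^2/(2h_1^2)\}$. The estimator of degree $r$ is $q(0)$, where $q$ minimises $\sum_jW_j\{K_{h_2}(y-Y_j)-q(d_j)\}^2$ among polynomials of degree at most $r$. Fan & Yim take $r=1$. The estimator has the form

$$\hat g_h(y|x)=\sum_jw_jK_{h_2}(y-Y_j),\qquad\sum_jw_j=1.\tag{2·1}$$

By the Cauchy–Binet formula, it is an average of interpolants. With $J$ ranging over sets of $r+1$ indices,

$$w_j=\sum_{J\ni j}\pi_J\prod_{k\in J\setminus\{j\}}\frac{d_k}{d_k-d_j},\qquad \pi_J\propto V_J^2\prod_{j\in J}W_j,\qquad\sum_J\pi_J=1,\tag{2·2}$$

where $V_J$ is the product of the pairwise distances between the design points in $J$.

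Each $\log\pi_J$ is concave in $h_1^{-2}$, so $\pi_J$ is unimodal in $h_1$. If $J$ consists of the $r+1$ points nearest to $x$, then $\pi_J$ is nonincreasing in $h_1$ and, barring ties, tends to one as $h_1\to0$.

## 3. Bandwidth selection

### 3·1. *Two criteria*

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(dy)$, and let $g_i=g(\cdot|X_i)$. Sums over $i$ are restricted to $X_i\in[a,b]$. Let $\hat g_{h,-i}$ be the estimator without observation $i$. The criteria are

$$\mathrm{CV}(h)=\frac1n\sum_i\|\hat g_{h,-i}(\cdot|X_i)\|^2-\frac2n\sum_i\hat g_{h,-i}(Y_i|X_i),$$

$$\mathrm{CV}^*(h)=\frac1n\sum_i\|\hat g_h(\cdot|X_i)\|^2-\frac2n\sum_i\hat g_{h,-i}(Y_i|X_i).$$

Up to terms free of $h$, they are meant to estimate, respectively, the integrated and average squared errors

$$\mathrm{ISE}(h)=\int_a^b\|\hat g_h(\cdot|x)-g(\cdot|x)\|^2f(x)\,dx,\qquad\mathrm{ASE}(h)=\frac1n\sum_i\|\hat g_h(\cdot|X_i)-g_i\|^2.$$

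Let $E_X$ denote expectation given the design, and put $G_n=n^{-1}\sum_i\|g_i\|^2$. Fan & Yim state a conditional bias of $O_P\{1/(nh_1)\}$ for CV with compactly supported kernels. The corresponding bound for CV\* does not deteriorate as $h_1\to0$.

**Theorem 1.** *Under Conditions 1 and 2, for every $r\ge0$,*

$$\sup_h\big|E_X\mathrm{CV}^*(h)+G_n-E_X\mathrm{ASE}(h)\big|=O_P\{n^{-1}(\log n)^{4r+7}\}.$$

### 3·2. *A Cauchy random field*

To see informally what Theorem 1 misses, take $r=1$. The closest pairs of design points are about $n^{-2}$ apart. When $h_1$ is very small, an omitted neighbour of such a pair can be predicted by extrapolating the line through the pair, with weights of order $\pm n$. One such prediction changes the cross term by an amount of order one, of either sign. The quadratic term of CV penalises these weights, but that of CV\* does not.

To describe the limit, take a Poisson process of points $(x,u)$ in $[a,b]\times(0,\infty)$ with intensity $f(x)^2dx\,du$. A point represents a pair at $x$ with separation $u/n^2$. Attach to it the following independent variables.

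- The spacings $D_+,F_+,D_-,F_-$ are exponential with rate $f(x)$. In units of $1/n$, they are the first two spacings to the right and to the left of the pair.
- The responses $Y',Y'',Y_+,Y_-$ have density $g(\cdot|x)$. They belong to the right and left members of the pair, and to its right and left neighbours.

Put

$$\tau_\pm=\min(F_\pm,D_++D_-)^2-D_\pm^2,\qquad\delta_t(y)=K_t(y-Y')-K_t(y-Y'').$$

For $s\ge0$ and $t>0$, define

$$\xi(s,t)=D_+I(\tau_+>s^2)\delta_t(Y_+)-D_-I(\tau_->s^2)\delta_t(Y_-),\qquad Z(s,t)=\sum u^{-1}\xi(s,t).\tag{3·1}$$

The sum is the limit of the sums over points with $u\le2^k$; its convergence is shown in the Appendix. Exchanging $Y'$ and $Y''$ shows that $\xi$ is symmetric. Since $\int_0^\infty\{1-\cos(c/u)\}du=\pi|c|/2$, the variable $2Z(s,t)$ is centred Cauchy with scale

$$\gamma(s,t)=\pi\int_a^bE\{|\xi(s,t)|\mid x\}f(x)^2dx>0.\tag{3·2}$$

We also need the risk of an estimator based on a single response,

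$$L(t)=\int_a^bE\{\|K_t(\cdot-Y)-g(\cdot|x)\|^2\mid X=x\}f(x)\,dx.$$

This function is continuous and positive, is of order $1/t$ near zero, and has a positive limit at infinity. Hence $L(t)\asymp1+1/t$ and $L_*=\inf_tL(t)>0$. Define

$$M(s_0)=\sup_{s\ge s_0,\ t>0}\frac{2Z(s,t)}{L(t)},\qquad p(s_0)=\mathrm{pr}\{M(s_0)>1\},\qquad p(\infty)=0.\tag{3·3}$$

### 3·3. *The selected bandwidths*

Let $\lambda_n\ge0$ be deterministic, with $\lambda_n\to0$. Let $\hat h$ be any measurable choice from $\{h:h_1\ge\lambda_n\}$ at which CV\* is within $o_P(1)$ of its infimum over that set. The search is unrestricted if $\lambda_n=0$.

**Theorem 2.** *Assume Conditions 1 and 2, and let $r=1$. Suppose that $2n\lambda_n(\log n)^{1/2}\to s_0\in[0,\infty]$, and fix $0<\varepsilon<L_*$.*

(a) *We have $\mathrm{pr}\{\mathrm{ASE}(\hat h)>\varepsilon\}\to p(s_0)$. If $s_0<\infty$, then $0<p(s_0)<1$.*

(b) *For every sequence $\eta_n\to0$,*

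$$\mathrm{pr}\big[\mathrm{ASE}(\hat h)>\varepsilon,\ \min\{\mathrm{ISE}(\hat h),\mathrm{CV}(\hat h)\}<\eta_nn\big]\to0.$$

By passing to subsequences, we see that $\mathrm{ASE}(\hat h)\to0$ in probability if and only if $n\lambda_n(\log n)^{1/2}\to\infty$. Part (b) says that, when the rule fails, its integrated squared error is at least of order $n$. It also shows that CV would reject the bandwidths responsible.

**Theorem 3.** *Assume Conditions 1 and 2.*

(a) *If $r=0$, or if $r$ is arbitrary and $\lambda_n\ge1/n$, then $\mathrm{ASE}(\hat h)\to0$ in probability.*

(b) *If $r\ge2$ and $\lambda_n=0$, then $\inf_h\mathrm{CV}^*(h)\to-\infty$ in probability, and $\mathrm{pr}\{\mathrm{ASE}(\hat h)>\varepsilon\}\to1$ for every $\varepsilon<L_*$.*

These results do not impugn numerical work based on a conventional grid of bandwidths. They show that, for $r\ge1$, a restriction on the search is a necessary part of the method. We make no claim about compactly supported kernels or dependent data.

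## 4. An example

Conditions 1 and 2 hold in the location models with independent uniform design and normal or Student errors simulated by Fan & Yim. For normal errors the failure probability has a simple lower bound.

*Example 1 (Normal errors).* Let $Y=m(X)+\sigma\epsilon$, where $f$ satisfies Condition 1, $m$ is Lipschitz, and $\epsilon$ is standard normal and independent of $X$. Then

$$p(0)\ge\frac1\pi\arctan\left\{\frac{3\arctan(1/2)}{2(\sqrt6-2)}\right\}>0{\cdot}317.\tag{4·1}$$

To prove this, rescale so that $\sigma=1$, and take $s=0$ and $t=1$. With $P=\int_a^bf$, direct integration gives $L(1)=P(6\pi)^{-1/2}(\sqrt6-2)$.

The events $\{\tau_\pm>0\}=\{F_\pm>D_\pm\}$ are independent and have probability $1/2$. Given either event, the corresponding $D_\pm$ is exponential with rate $2f(x)$. For independent standard exponentials $e,e'$, the mean $E|\alpha e-\beta e'|$ equals $(\alpha^2+\beta^2)/(|\alpha|+|\beta|)$ if $\alpha\beta>0$, and $|\alpha|+|\beta|$ otherwise. It is therefore at least $(|\alpha|+|\beta|)/2$. Adding the cases in which one or both events occur gives

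$$E\{|\xi(0,1)|\mid x\}\ge\frac{3}{8f(x)}E|\delta_1(Y_+)|.$$

Put $A_1=Y_+-Y'$ and $A_2=Y_+-Y''$. By symmetry,

$$E|\delta_1(Y_+)|=2E\{K(A_1)\,\mathrm{sgn}(A_2^2-A_1^2)\}.$$

Here $EK(A_1)=(6\pi)^{-1/2}$. After tilting by $K(A_1)$, the variables $A_2-A_1$ and $A_2+A_1$ are centred normal with variances $5/3$ and $3$ and covariance $1$. The mean sign of their product is $(2/\pi)\arctan(1/2)$. Thus

$$\gamma(0,1)\ge\tfrac32P(6\pi)^{-1/2}\arctan(1/2).$$

Now (4·1) follows from $p(0)\ge\mathrm{pr}\{2Z(0,1)>L(1)\}=\pi^{-1}\arctan\{\gamma(0,1)/L(1)\}$.

## Appendix

### *Proofs*

Write $\ell=\log n$. The positive constants $c$ and $C$ may change between occurrences. 'With high probability' means with probability tending to one.

Let $v_{ij}$ be the weights of the full-sample fit at $X_i$, and $w_{ij}$ those of the fit without observation $i$. Put $w_{ii}=0$ and $|w_i|=\sum_j|w_{ij}|$. With $Q=\mathrm{CV}^*+G_n$,

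$$Q(h)=\mathrm{ASE}(h)+\frac2n\sum_i\{\langle\hat g_h(\cdot|X_i),g_i\rangle-\hat g_{h,-i}(Y_i|X_i)\}.\tag{A·1}$$

Call $h_1$ *wide* if $h_1>\ell^2/n$ and *narrow* otherwise. Call it *tiny* if $h_1\le\ell^{-1/4}/n$. Put $H=\max\{\min(h_1,1),\ell^2/n\}$.

By Chernoff and union bounds, the following hold with high probability. Every subinterval of $\mathcal X$ of length $\delta\ge\ell^{3/2}/n$ contains between $cn\delta$ and $Cn\delta$ design points, and no two design points are within $n^{-3}$. We work on this event.

***Bounds on the weights.*** If $h_1$ is wide, $\mathcal X\cap[X_i-H,X_i+H]$ contains $r+1$ intervals whose lengths and mutual distances are at least $cH$. Each holds at least $cnH$ points with $W_j\ge e^{-1/2}$. The matrix with entries $(nH)^{-1}\sum_jW_j(d_j/H)^{k+l}$, for $0\le k,l\le r$, therefore has smallest eigenvalue at least $c$, with or without observation $i$. Hence

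$$|v_{ij}|+|w_{ij}|\le C(nH)^{-1}e^{-|X_i-X_j|/H}\qquad(h_1\text{ wide}).\tag{A·2}$$

For every $h_1$, the normal equations at $X_i$ give $\sum_jv_{ij}^2/W_j=v_{ii}$, where $W_i=1$. Thus $0\le v_{ii}\le1$ and $|v_{ij}|\le W_j^{1/2}$. The Cauchy–Schwarz inequality gives

$$|1-v_{ii}|\le\sum_{j\ne i}|v_{ij}|\le\Big(\sum_{j\ne i}W_j\Big)^{1/2}.\tag{A·3}$$

Combining the bound $W_j^{1/2}$ with (A·2), we have for all $h_1$

$$|v_{ij}|\le C\ell^2(nH)^{-1}e^{-|X_i-X_j|/H}.\tag{A·4}$$

In particular, the absolute row and column sums of $(v_{ij})$ are $O(\ell^2)$.

The weights $v_{ij}$ within distance $\ell H$ of $X_i$ sum to $1+o(1)$, so $\sum_jv_{ij}^2\ge c/(\ell nH)$. The integrated conditional variance of $K_{h_2}(\cdot-Y_j)$ is at least $c/h_2-B$. It follows that

$$e(h):=1+(\ell nHh_2)^{-1}\le C\{1+E_X\mathrm{ASE}(h)\}.\tag{A·5}$$

Now let $h_1$ be narrow. A design point is *near* $x\in[a,b]$ if it is within $\ell^3/n$ of $x$. The set $J_0$ of the $r+1$ nearest points lies within $\ell^2/n$. Any $J$ containing a point that is not near $x$ therefore has $\pi_J/\pi_{J_0}\le n^Ce^{-\ell^2/3}$. All interpolation weights are at most $n^C$. Such sets contribute less than any power of $1/n$, and we omit them from now on.

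A *group* is a design point $X_j$ together with $r$ others, $X_k$, within $2\ell^3/n$ of it. Its *size* is $\prod_k(n|X_k-X_j|)^{-1}$. Integrating over the $r$ distances shows that, for $1\le z\le n^{2r}$, the expected number of groups of size greater than $z$ is at most $Cn\ell^r/z$. On our design event no size exceeds $n^{2r}$.

By (2·2), $|w_i|\le C\ell^{3r}(1+\Lambda_i)$, where $\Lambda_i$ is the largest size of a group of points near $X_i$. Each group is near at most $C\ell^3$ design points.

Put $\kappa=7r+21$, and call a group *heavy* if its size exceeds $n\ell^{-\kappa}$. Call $i$ *exposed* if a heavy group lies near $X_i$. The expected number of heavy groups is $O(\ell^{r+\kappa})$, so there are $O_P(\ell^C)$ exposed indices. There are none if $r=0$ and $n$ is large. Call $i$ *regular* unless it is exposed and $h_1$ is tiny. We claim that, uniformly over narrow $h_1$,

$$\sum_i|w_i|=O_P(n\ell^{4r+4}),\qquad\sum_{i\text{ regular}}|w_i|^2=O_P(n^2\ell^{-18}).\tag{A·6}$$

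Integrating the bound $Cn\ell^r/z$ proves the first assertion. It also bounds the sum of squares over unexposed indices by $O_P(n^2\ell^{7r+3-\kappa})$, as required.

It remains to treat exposed $i$ when $h_1$ is not tiny. Given the points of a heavy group, the other design points are independent with density $f$. A union bound over heavy groups shows that, with high probability, the following hold in $\mathcal X$ within $3\ell^3/n$ of every heavy group:

(i) each interval of length $\ell^{1/8}/n$ contains a design point;

(ii) if $r=1$, any two design points, other than the heavy pair itself, are at least $n^{-9/8}$ apart.

By (i), there is a set $J_1$ of $r+1$ points other than $X_i$ that lie within $C\ell^{1/8}/n$ of $X_i$ and are at least $1/n$ apart. Since $h_1$ is not tiny, $\pi_J\le(V_J/V_{J_1})^2\exp(C\ell^{3/4})$. One factor $V_J$ cancels the denominators in (2·2), leaving $|w_i|=n^{o(1)}$. This proves (A·6).

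***Proof of Theorem 1.*** In (2·2) at $x=X_i$, a set containing $i$ puts all its interpolation weight on $i$. Hence $v_{ij}=(1-v_{ii})w_{ij}$ for $j\ne i$. Both sets of weights sum to one, so (A·1) gives

$$E_X(Q-\mathrm{ASE})=-\frac2n\sum_iv_{ii}\sum_jw_{ij}\langle K_{h_2}*(g_j-g_i),g_i\rangle.$$

Each inner product is at most $B^2|X_j-X_i|$ in absolute value. For wide $h_1$, (A·2) gives the bound $C/n$. For narrow $h_1$, (A·6) gives $C\ell^3n^{-2}\sum_i|w_i|=O_P(\ell^{4r+7}/n)$. □

**Lemma 1.** *Let $S=\sum_{j\ne k}c_{jk}K_t(Y_j-Y_k)$, with coefficients determined by the design. Let $\rho_j$ and $m_j$ be the sum and the maximum over $k$ of $|c_{jk}|+|c_{kj}|$. For each $A>0$, with conditional probability at least $1-n^{-A}$,*

$$|S-E_XS|\le C_A\ell^2\Big\{\Big(\sum_j\rho_j^2\Big)^{1/2}+t^{-1}\Big(\sum_jm_j^2\Big)^{1/2}\Big\}.$$

*Proof.* Condition on the design, and let $S_j$ collect the terms involving $Y_j$. Given $Y_j$, $|S_j|$ is bounded by a sum of independent variables in $[0,m_j/t]$ with total mean at most $B\rho_j$. The exponential moment bound for such sums shows that the $L^q$ norm of $S_j$ is at most $C(\rho_j+qm_j/t)$.

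The $j$th Doob martingale difference $\Delta_j$ of $S$ has at most twice this norm. For $q\ge2$, the inequality of Burkholder (1988) gives

$$\Big\|\sum_j\Delta_j\Big\|_q\le(q-1)\Big(\sum_j\|\Delta_j\|_q^2\Big)^{1/2}.$$

Take $q=\max(2,A\ell)$ and apply Markov's inequality. □

Define

$$Z_n(h)=\frac1n\sum_{i\text{ not regular}}\hat g_{h,-i}(Y_i|X_i).$$

This vanishes unless $r\ge1$ and $h_1$ is tiny.

**Lemma 2.** *Uniformly in $h$,*

$$Q(h)=\mathrm{ASE}(h)-2Z_n(h)+o_P(1)\{1+\mathrm{ASE}(h)\}.\tag{A·7}$$

*Uniformly over tiny $h_1$ and all $h_2$,*

$$\mathrm{ASE}(h)=L(h_2)\{1+o_P(1)\}.\tag{A·8}$$

*Proof.* We compare three sums with their conditional means, first for fixed $h$.

The sum $n^{-1}\sum_i\langle\hat g_h(\cdot|X_i),g_i\rangle$ consists of independent functions of the $Y_j$, each bounded by $C\ell^2/n$. Hoeffding's inequality bounds its deviation by $C\ell^3n^{-1/2}$.

In the quadratic term of CV\*, the diagonal terms do not depend on the responses. For the rest, use Lemma 1 with $t=\sqrt2h_2$ and $c_{jk}=n^{-1}\sum_iv_{ij}v_{ik}$. By (A·4), $\rho_j\le C\ell^4/n$ and $m_j\le C\ell^4/(n^2H)$. The deviation is at most $C\ell^7n^{-1/2}e(h)$.

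For the cross term over regular indices, take $c_{ij}=w_{ij}/n$. If $h_1$ is wide, the preceding bound applies again. If it is narrow, each column involves at most $C\ell^3$ rows, so

$$\sum_jm_j^2\le\sum_j\rho_j^2\le C\ell^6n^{-2}\sum_{i\text{ regular}}|w_i|^2=O_P(\ell^{-12}).$$

The deviation is then $O_P(\ell^{-4})(1+1/h_2)=O_P(\ell^{-1})e(h)$.

These bounds hold simultaneously on any design-determined set of at most $n^C$ bandwidths. Since each $\pi_J$ is unimodal, the $h_1$-axis can be cut into at most $n^C$ intervals on which no weight varies by more than $n^{-10}$. Refine the intervals to respect the three ranges of $h_1$, and so that $H$ varies by at most a factor of two on each. For $h_2\in[n^{-4},n^4]$, use a geometric grid of ratio $1+n^{-10}$.

In each sum the absolute coefficients total $O_P(\ell^C)$, and $|\partial K_t/\partial\log t|\le C/t$. The discretisation error is therefore $o_P(1)e(h)$. For $h_2>n^4$, the sums and their means are $o_P(1)$. For $h_2<n^{-4}$, note that with high probability no two responses are within $n^{-3}$. The response-dependent sums and their means are then $O_P(\ell^C)$, whereas $e(h)\ge n^3/\ell$.

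All three deviations are thus $o_P(1)e(h)$ uniformly in $h$. By (A·5), the first two imply that $(1+\mathrm{ASE})/(1+E_X\mathrm{ASE})\to1$ uniformly in probability. Also,

$$|E_XZ_n|\le\frac Cn\sum_{i\text{ not regular}}(1+|w_i|\ell^3/n)=o_P(1).$$

Now (A·7) follows from (A·1) and Theorem 1.

For tiny $h_1$, (A·3) gives

$$\frac1n\sum_i\|\hat g_h(\cdot|X_i)-K_{h_2}(\cdot-Y_i)\|^2\le\frac C{nh_2}\sum_i\sum_{j\ne i}e^{-(X_i-X_j)^2/(2h_1^2)}.$$

The double sum increases with $h_1$ and has mean $O(n\ell^{-1/4})$ at the largest tiny value. The display is therefore $o_P(1)L(h_2)$.

Finally, $n^{-1}\sum_i\|K_t(\cdot-Y_i)-g_i\|^2/L(t)\to1$ uniformly in probability. On compact subsets of $(0,\infty)$ this follows from the law of large numbers and equicontinuity. At either end, use $(K_t*g_i)(Y_i)\le\min(B,1/t)$. This proves (A·8). □

At $h_1=\max(\lambda_n,n^{-1/6})$ and $h_2=n^{-1/6}$, the conditional variance tends to zero by (A·2). So does the bias, because $x\mapsto g(\cdot|x)$ is continuous from the compact set $\mathcal X$ into $L^2$. Hence $Q=o_P(1)$ there, and

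$$Q(\hat h)\le o_P(1).\tag{A·9}$$

***Proof of Theorem 3(a).*** In both cases $Z_n(\hat h)=0$. Apply (A·7) and (A·9). □

For $r=1$, parametrise the bandwidths by $s=2n\ell^{1/2}h_1$ and $t=h_2$. Put

$$\|z\|_*=\sup_{s,t}|z(s,t)|/L(t),\qquad\mathcal W_S=\{(s,t):s\le S,\ S^{-1}\le t\le S\}.$$

**Lemma 3.** *Let $r=1$. The series (3·1) converges almost surely in $\|\cdot\|_*$, and $\|Z_n\|_*=O_P(1)$. Moreover, the following hold.*

(a) *For each $\eta>0$ there is an $S$ such that $\limsup_n\mathrm{pr}(\sup_{\mathcal W_S^c}|Z_n|/L>\eta)<\eta$.*

(b) *If $2n\ell^{1/2}\lambda_n\to s_0<\infty$, the supremum $M_n$ of $2Z_n/L$ over tiny $h_1\ge\lambda_n$ and all $h_2$ converges in distribution to $M(s_0)$.*

*Proof. Step 1: Reduction to close pairs.* A heavy group is now a pair with separation $u/n^2$, where $u<\ell^\kappa$. Consider an exposed $i$. By (ii), every other pair near $X_i$ has interpolation weights at most $\ell^3n^{1/8}$. If the heavy pair is used in the fit but is not the nearest pair, its probability in (2·2) is at most $(u/n^2)^2n^{9/4}$. Its contribution to $|w_i|$ is then $o(1)$.

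Suppose that it is the nearest pair, with nearer member $i'$ and farther member $i''$. By (ii), both lie on the same side of $X_i$. Their interpolation weights are $1+nD_i/u$ and $-nD_i/u$, where $D_i=n|X_i-X_{i'}|$. Writing $\pi_i(s)$ for the probability of this pair, we obtain, uniformly over tiny $h_1$,

$$Z_n=\sum_{\text{heavy pairs}}u^{-1}\sum_i\pi_i(s)D_i\{K_t(Y_i-Y_{i'})-K_t(Y_i-Y_{i''})\}+o_P(1)/t.\tag{A·10}$$

The inner sum is over the at most two indices for which the pair is nearest.

*Step 2: Truncation.* By (ii), the heavy pairs are disjoint and contain none of the indices $i$ in (A·10). Giving both responses in each pair the same conditional law changes the joint law by $o_P(1)$ in total variation. After this change, interchanging the two responses preserves the law and reverses only that pair's contribution. We may therefore attach independent random signs to the pairs.

Consider the pairs with $2^k<u\le2^{k+1}$, for $k\ge0$. Let $R_k$ and $\sigma_k^2$ be the sum and the sum of squares, over these pairs, of $u^{-1}\sum_iD_i$. Their expected number is $O(2^k)$. Given a pair, the adjacent spacings, multiplied by $n$, have exponential tails. Thus $ER_k\le C$ and $E\sigma_k^2\le C2^{-k}$.

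Each $\pi_i$ is monotone. Each function $t\mapsto K_t(y)/(1+1/t)=K(y/t)/(1+t)$ is bounded by one and has total variation at most one. Divide each axis into $O(2^k)$ sets according to the cumulative variation of these functions, weighted by $D_i/u$. This replaces the supremum by a maximum over $O(4^k)$ points, with error at most $C2^{-k}R_k$.

By the sub-Gaussian maximal inequality, the expectation over signs of the $\|\cdot\|_*$ norm of this part of the sum is at most

$$C\{2^{-k}R_k+(k+1)^{1/2}\sigma_k\}.$$

The means of these bounds are summable in $k$. The part of (A·10) with $u>U$ is therefore negligible in probability as $n\to\infty$ and then $U\to\infty$ through powers of two. The same calculation applies to (3·1), with indicators in place of the $\pi_i$, and proves its almost sure convergence.

*Step 3: The pairs with $u\le U$.* These pairs, with their adjacent spacings and responses, converge in distribution to the marked Poisson process of § 3·2 restricted to $u\le U$. This follows from factorial moments, as we now check.

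There are $n^{2m}\{1+o(1)\}$ choices of $m$ disjoint ordered pairs. Each pair has density $n^{-2}f(x)f(x+u/n^2)$ in $(x,u)$. Given distinct locations, the remaining observations around them converge, on the scale $1/n$, to independent Poisson processes of rates $f(x)$ with response densities $g(\cdot|x)$. Collections of pairs that share an index contribute $O(1/n)$. With high probability no pair is within $\ell^3/n$ of $a$ or $b$.

Take an index $i$ in (A·10) belonging to one of these pairs. Let $\tau$ be $n^2$ times the difference between its squared distances to its third and second nearest neighbours. Its limit is the corresponding $\tau_\pm$. For fixed $s>0$, (2·2) gives

$$\pi_i(s)^{-1}-1=n^{2-2\tau/s^2+o_P(1)}.\tag{A·11}$$

Indeed, the pair formed by the first and third neighbours contributes this amount. Each of the other $O(\ell^6)$ competing pairs has no smaller sum of squared distances, and has separation at most $2\ell^3/n$.

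Thus the monotone function $\pi_i(s)$ tends to one below $\tau^{1/2}$ and to zero above it. The limiting thresholds are almost surely distinct and different from $s_0$. Uniformly in $s$, at most one $\pi_i(s)$ is then away from zero and one. The truncated sum is therefore within $o_P(1)L(t)$ of a convex combination of two consecutive values of the step function obtained by replacing $\pi_i(s)$ with $I(\tau>s^2)$. Convex combinations do not increase the supremum, and every step is attained in the limit. The truncated suprema converge, and Step 2 gives (b) and $\|Z_n\|_*=O_P(1)$.

Finally, each of the finitely many terms, divided by $L(t)$, vanishes in the limit for large $s$, and as $t\to0$ or $t\to\infty$. With Step 2, this gives (a). □

***Proof of Theorem 2(a).*** If $s_0=\infty$, Lemma 3(a) and (A·8) allow $Z_n$ to be absorbed into the remainder of (A·7) throughout the search region. Consistency follows from (A·9).

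Let $s_0<\infty$. We first show that $\mathrm{pr}\{M(s_0)=1\}=0$. Condition on the part of $Z$ with $u>U$, on the number of other points, and on all their coordinates and marks except $u$. Then $M(s_0)$ is a finite convex function of the vector of their values $1/u$, which has an absolutely continuous law. If this function is below one at the origin, its level set at one has Lebesgue measure zero. The value at the origin involves only the points with $u>U$, and tends to zero as $U\to\infty$. This proves the claim.

By Lemma 2, $Q\ge-o_P(1)$ uniformly over bandwidths that are not tiny. Uniformly over tiny ones,

$$Q/L=1-2Z_n/L+o_P(1).\tag{A·12}$$

Fix $\eta>0$. Outside an event of vanishing probability, the following implications hold.

- If $M_n>1+\eta$, then $\inf Q\le-\eta L_*/2$. Thus $\hat h_1$ is tiny, and $\mathrm{ASE}(\hat h)>\varepsilon$ by (A·8).
- If $M_n<1-\eta$, then $Q\ge\eta L_*/2$ at all permitted tiny bandwidths. By (A·9), $\hat h_1$ is not tiny, and (A·7) gives $\mathrm{ASE}(\hat h)\le\varepsilon$.

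Apply Lemma 3(b) and let $\eta\to0$ to obtain the limit $p(s_0)$.

The limit is positive by (3·2). For large $U$, the part of $Z$ with $u>U$ has norm below $1/2$ with positive probability. Independently, there is positive probability of no point with $u\le U$. Hence $p(s_0)<1$. □

***Proof of Theorem 2(b).*** If $\mathrm{ASE}(\hat h)>\varepsilon$, then, outside an event of vanishing probability, $\hat h_1$ is tiny and $2Z_n(\hat h)/L(\hat h_2)>1/2$. This follows from (A·7), (A·9) and (A·12). By Lemma 3(a), it suffices to show that, for fixed $S$, the infima of $\mathrm{ISE}/n$ and $\mathrm{CV}/n$ over $\mathcal W_S$ are bounded away from zero in probability.

The Poisson process almost surely has a point with $D_\pm>2S+2$ and $F_+>D_++D_-$. By taking $U$ large, we can therefore find such a pair with $u\le U$ in the sample, with limiting probability arbitrarily close to one.

Let $x$ lie at distance $z/n$ to the right of this pair, where $1/2\le z\le1$. The calculation (A·11) shows that the pair has probability $1-o_P(1)$ in (2·2), uniformly in $z$ and $s\le S$. By (ii), uniformly on $\mathcal W_S$,

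$$\|\hat g_h(\cdot|x)\|\ge\frac{n}{4U}\|\delta_t\|-O_P(\ell^3n^{1/8}).$$

The infimum of $\|\delta_t\|$ over $[1/S,S]$ is bounded away from zero in probability. Squaring and integrating over this interval of $x$, of length $1/(2n)$, proves the assertion for ISE.

The right neighbour $i$ of the pair has $\tau_+>S^2$. In the same way, $\|\hat g_{h,-i}(\cdot|X_i)\|^2$ is at least of order $n^2$. Both terms of CV\* are $O_P(1)$ on $\mathcal W_S$, and CV has the same cross term. The assertion for CV follows. □

***Proof of Theorem 3(b).*** Let $h_1\to0$ with $n$ fixed. The quadratic term of CV\* tends to a limit at most $\|K_t\|^2$, where $t=h_2$. The $w_{ij}$ tend to the interpolation weights of the $r+1$ nearest neighbours, and we now use $w_{ij}$ for these limits. Put

$$S(t)=\sum_i\sum_jw_{ij}K_t(Y_i-Y_j),\qquad b_n=n\ell^{r-1}.$$

We shall find a fixed finite set of values of $t$ on which $\max S(t)\ge b_n$, with limiting probability arbitrarily close to one. Since $b_n/n\to\infty$, this gives $\inf\mathrm{CV}^*\to-\infty$. Then (A·7) forces $\hat h_1$ to be tiny, and (A·8) completes the proof.

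*Step 1: Tails of the weights.* Condition on $X_i$ and the distance $R$ to its $(r+2)$th nearest neighbour. The $r+1$ nearer points, in random order, are independent with density at most $C/R$. Also $|w_{ij}|\le\prod_kR/|X_k-X_j|$, with $r$ factors. Hence $\mathrm{pr}(|w_i|>y)\le C(\log y)^{r-1}/y$ for $y\ge2$. For fixed $z>0$ and large $n$, integration gives

$$E\sum_i|w_i|^2I(|w_i|\le zb_n)\le Czb_n^2,\qquad E\sum_i|w_i|^{1/2}I(|w_i|>zb_n)\le C(b_n/z)^{1/2}.\tag{A·13}$$

*Step 2: Large positive terms.* A *cluster of level $z$* consists of $X_i\in[a,b]$, a point $X_j$ and $r$ further points $X_k$, such that

$$1\le n(X_j-X_i)\le2,\qquad0<n(X_k-X_j)\le1,\qquad\prod_kn(X_k-X_j)\le(zb_n)^{-1},$$

and no other design point is within $5/n$ of $X_j$. The interpolation formula gives $w_{ij}\ge zb_n$ and $|w_{ji}|\le1$. Distinct clusters are disjoint.

The subset of $[0,1]^r$ on which the product of the coordinates is at most $\delta$ has volume asymptotic to $\delta\{\log(1/\delta)\}^{r-1}/(r-1)!$. The expected number of clusters therefore tends to $c_0/z$, for some $c_0>0$. Its second factorial moment tends to $(c_0/z)^2$, because clusters with overlapping empty intervals contribute $o(1)$. By Chebyshev's inequality, there are at least $c_0/(2z)$ clusters, except with probability $Cz+o(1)$.

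Fix a large $T$. For $1\le m\le T^{3/2}$, put $z_m=2^{-m}/T$ and $t_m=z_m/T$. Except with probability $C/T+o(1)$, we can use the design to select, successively, $\lfloor c_0/(4z_m)\rfloor$ clusters of level $z_m$ for each $m$, all distinct.

A selected cluster *succeeds* if $|Y_i-Y_j|\le t_m$. Given the design, these events are independent, with probabilities between $ct_m$ and $Ct_m$ for large $n$. For the lower bound, note that $g_j$ is within $O(1/n)$ of $g_i$ in $L^1$, and that a fixed bounded interval has mass at least $1/2$ under every $g(\cdot|x)$. Divide that interval into pieces of length $t_m$ and apply the Cauchy–Schwarz inequality.

The success probabilities total a quantity of exact order $T^{1/2}$. Thus some cluster succeeds, except with probability $\exp(-cT^{1/2})$. For a successful cluster, the terms $(i,j)$ and $(j,i)$ contribute to $S(t_m)$ at least

$$(z_mb_n-1)K(1)/t_m\ge Tb_n/5.$$

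*Step 3: The other terms.* Fix a selected cluster, and condition on the design, $Y_i$ and $Y_j$. Split the other terms of $S(t_m)$ into two parts, according to their row $l$.

The first part comes from rows with $|w_l|>z_mb_n$, and from the boundedly many rows involving $Y_i$ or $Y_j$. Every term in it involves some other response, and $\int K_t^{1/2}\le Ct^{1/2}$. Its conditional absolute moment of order $1/2$ is therefore at most

$$Ct_m^{1/2}\Big\{\sum_l|w_l|^{1/2}I(|w_l|>z_mb_n)+(z_mb_n)^{1/2}\Big\}.$$

By (A·13), this bound has mean at most $C(b_n/T)^{1/2}$.

The second part comes from the remaining rows. Its conditional mean is at most $Cn+C\ell^2n^{-1}\sum_l|w_l|=o_P(b_n)$ in absolute value. Each row involves $r+2$ consecutive design points, so its conditional variance is at most $Ct_m^{-1}\sum_l|w_l|^2I(|w_l|\le z_mb_n)$. By (A·13), this bound has mean at most $CTb_n^2$.

Apply Markov's inequality to the first part and Chebyshev's to the second. On a design event of high probability, the conditional probability that the other terms total less than $-Tb_n/10$ is at most a quantity $q_m$. This quantity depends only on the design and $m$, and $Eq_m\le C/T$.

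A union bound over the selected clusters now bounds by $CT^{-1/2}+o(1)$ the probability that this happens for any successful cluster. For large $T$, therefore,

$$\limsup_n\mathrm{pr}\Big\{\max_mS(t_m)<b_n\Big\}\le CT^{-1/2}+\exp(-cT^{1/2}).$$

Letting $T\to\infty$ completes the proof. □
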